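# Response-Corrected Stochastic Gradient Descent for Non-Entire Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic optimization from noisy pairs $(W,Y)=(Z+U,\,f(Z)+\xi)$. Corrected-score methods need an entire score, and from $W$ alone no estimator minimizes a general analytic loss at a polynomial rate. We show that the response removes this obstruction. For a bounded scalar input and almost every analytic regression function $f$, one linear program turns $n$ noisy pairs into $O(\log^2 n)$ weighted points. These points reproduce the clean gradient of every analytic loss with mean-square error $n^{-\kappa+o(1)}$, where $\kappa>0$ compares the analyticity of the loss with that of $f$. When the loss is at least as analytic as $f$, we have $\kappa=1$, which is the noiseless rate up to $n^{o(1)}$. The result holds for every input law and needs no model for $f$. A variant needs no knowledge of the response-noise law. In any dimension, under an analytic input density, we obtain polynomial rates for losses with no regularity in the input. Matching lower bounds show that both exponents are exact for nondegenerate Gaussian noise.

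## 1 Introduction

Suppose that we wish to solve

$$\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\mathbb E\,\ell(\theta;Z,f(Z)),$$

but observe only $W=Z+U$ and $Y=f(Z)+\xi$. The regression function $f$ and the law of $Z$ are unknown, and the loss need not come from a correctly specified model.

Complex-corrected SGD [1] evaluates the score at $W+iV$ for a simulated perturbation $V$. The score must be entire, a restriction shared by all exact Gaussian corrections [15]. This excludes the logistic loss and networks with tanh, softplus or ReLU activations. Approximate correction of such scores is left open in [1, Section 7.2]. Correcting in the input variable alone cannot give a polynomial rate for a general analytic score, as Theorem 4.5 shows.

These corrections treat the response as a constant. For a scalar input, however, the clean pair lies on a curve. Polynomials of degree $k$ in $(z,y)$ restrict to about $k^2/2$ functions on that curve, whereas polynomials in $z$ supply only $k+1$. The variance of a complex correction depends on the degree, while the accuracy of approximation can depend on the number of functions. The response can therefore help to correct even a score that does not involve it.

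Counting alone proves nothing here: the conclusion is false for every entire $f$, and the polynomials depend on the unknown $f$. Three results overcome these difficulties.

1. *Approximate correction.* For almost every analytic $f$, each function as analytic as $f$ is within $e^{-L}$ of a polynomial in $(z,f(z))$ of degree $O(L^{7/8})$ with controlled coefficients. Bias $\epsilon$ then costs variance $\epsilon^{-o(1)}$.
2. *Stability of moments.* Any probability measure that matches the low-degree moments of the clean pair also matches its analytic functionals. The algorithm never has to find $f$ or the correcting polynomials.
3. *Convergence and optimality.* We derive rates for SGD on the clean objective and prove that their exponents cannot be improved.

## 2 Related work

**Table 1.** The closest earlier results.

| Work | Main result | Relation to this paper |
|---|---|---|
| Stefanski [15]; Novick–Stefanski [14] | Complex correction; necessity of entire scores for exact correction | We apply the identity to polynomials in both variables. |
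| Complex-corrected SGD [1]; Dufraiche et al. [7] | SGD with corrected gradients for sufficiently regular losses | We allow complex singularities and impose no growth bound at complex infinity. |
| Fan–Truong [8]; Comte–Taupin [6] | Deconvolution estimators of $f$ | Under Gaussian noise their rates are logarithmic for finite smoothness and subpolynomial for analyticity in a strip. |
| Butucea–Taupin [4] | Weighted least squares, with root-$n$ rates in special cases | Their model is parametric and correctly specified. |
| Gassiat–Le Corff–Lehéricy [9] | Deconvolution with unknown noise, using dependence between coordinates | Their rates are logarithmic; here dependence changes the rate. |
| Usevich–Markovsky [16]; González-Sanz et al. [10] | Fitting algebraic sets from corrected moments | We assume no algebraic equation and recover integrals along the graph. |

Several tools are borrowed. Projecting corrected moments onto those of a probability measure is the denoised method of moments of Wu and Yang [17]. Counting monomials on a curve is the auxiliary-polynomial method, as in Bombieri and Pila [2]. The special function in Appendix A.1 is inspired by Ito's toric estimates of Seshadri constants [13]. Henrion and Lasserre [11] recover graphs from moments by convex optimization. Our notion of "almost every" implies prevalence in the sense of [12].

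**Our contributions**

1. *Corrected optimization for every analytic loss.* For scalar inputs we give a polynomial-time method with the optimal exponent, uniformly over input laws.
2. *Unknown response noise.* The same exponent holds when only the input-noise law is known.
3. *Several inputs and nonsmooth losses.* With an analytic input density, we determine the exponent for recovering the clean joint law in every dimension.

## 3 Response-Corrected SGD

Let $Q=[-1,1]^d$ and let $T_j$ be the Chebyshev polynomials. For $r>1$, put $e_0=1$, $e_j=2r^{-j}T_j$ for $j\ge1$, and $e_\alpha(z)=\prod_i e_{\alpha_i}(z_i)$. Let $\mathcal A_r$ be the space of real series

$$a=\sum_\alpha a_\alpha e_\alpha,\qquad \|a\|_r=\sum_\alpha|a_\alpha|<\infty .$$

A real function belongs to $\mathcal A_r$ if it is holomorphic near the product of the closed Bernstein ellipses of parameter $r$. Thus every real-analytic function on $Q$ belongs to some $\mathcal A_r$.

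**Assumption 3.1 (Correctable noise).** The vector $\Xi=(U,\xi)$ is independent of $Z$. We can simulate an independent $V\in\mathbb R^{d+1}$ such that $\mathbb E(\Xi+iV)^\gamma=0$ for every multi-index $\gamma\ne0$, and $\mathbb E e^{c(\|\Xi\|+\|V\|)}<\infty$ for some $c>0$.

For $\Xi\sim N(0,\Omega)$, take $V\sim N(0,\Omega)$. Singular $\Omega$, and hence noise-free responses, are allowed. So are the uniform and two-point errors of [1].

**Assumption 3.2 (Bounded clean data).** The law $\mu$ of $Z$ is supported in $Q$, and $|f|\le B$ on $Q$ for a known $B\ge1$.

**Assumption 3.3 (Typical regression function).** For some unknown $\rho>1$, the function $f$ belongs to the Borel set $\mathcal S_\rho\subset\mathcal A_\rho$ defined in (A.2).

**Lemma 3.4 (Almost every function is typical).** Fix any $f_0\in\mathcal A_\rho$ and $s_0>0$. Let the $\zeta_\alpha$ be i.i.d., either standard Gaussian or uniform on $[-1,1]$. Then, almost surely,

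$$f_0+s_0\sum_\alpha(1+|\alpha|)^{-d-1}\zeta_\alpha e_\alpha\in\mathcal S_\rho .$$

Write $\nu$ for the law of $(Z,f(Z))$, and let $\mathcal X=Q\times[-2B,2B]$. Let $\mathcal M_n$ be the set of probability measures on the grid $\mathcal X\cap(n^{-1}\mathbb Z)^{d+1}$. Put

$$\iota=\frac1{2d+6},\qquad L=\lceil\log n\rceil,\qquad J=\lceil L^{1-\iota/4}\rceil .$$

---

**Algorithm 1** Response-Corrected SGD

**Require:** Observations $(W_j,Y_j)_{j\le n}$, a closed convex set $\Theta$, a point $\theta_1\in\Theta$, step sizes $\eta_t$

1. Draw independent copies $V_1,\dots,V_n$ of $V$.
2. For $|\gamma|\le J$, set $\hat m_\gamma\leftarrow n^{-1}\sum_j\operatorname{Re}\big((W_j,Y_j)+iV_j\big)^\gamma$.
3. Choose $\hat\nu\in\mathcal M_n$ minimizing $\max_{|\gamma|\le J}\big|\int x^\gamma d\hat\nu-\hat m_\gamma\big|$.
4. **for** $t=1,\dots,T$: draw $X_t\sim\hat\nu$ and set $\theta_{t+1}\leftarrow\Pi_\Theta\big(\theta_t-\eta_t\nabla_\theta\ell(\theta_t;X_t)\big)$.
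5. **return** $\theta_{T+1}$.

---

For $d=1$, step 3 is a linear program with $O(n^2)$ variables. By Carathéodory's theorem it has a solution with $O(J^2)$ atoms. Steps 1–3 do not depend on the loss.

**Lemma 3.5 (Approximate correction).** Let $d=1$ and suppose that Assumptions 3.1–3.3 hold. For every large integer $L$ and every $a\in\mathcal A_\rho$, there is a polynomial $P$ of degree $O(L^{7/8})$ with the following property. For all $z\in Q$, the variable $\Gamma=\operatorname{Re}P\big((z,f(z))+\Xi+iV\big)$ satisfies

$$|\mathbb E\Gamma-a(z)|\le e^{-L}\|a\|_\rho,\qquad \mathbb E\Gamma^2\le e^{CL^{7/8}\log L}\|a\|_\rho^2 .$$

## 4 Main results

Assumptions 3.1–3.3 are in force unless stated otherwise. Fix $1<r\le\rho$ and set

$$\kappa=\frac{\log r}{\log\rho}\in(0,1].$$

We write $\omega_n$ for a factor $\exp(CJ\log J)$, so that $\omega_n=n^{o(1)}$. Statements hold for all sufficiently large $n$. The constant and the threshold may depend on $d,f,\rho,r,B$ and the noise, but not on $\mu$ or the loss.

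For $g:\mathcal X\to\mathbb R$ twice continuously differentiable in $y$, define

$$\|g\|_{f,r}=\|g(\cdot,f)\|_r+\|\partial_yg(\cdot,f)\|_r+\sup_{\mathcal X}|\partial_y^2g|.$$

If $g$ is real-analytic near $\mathcal X$, this is finite for some $r>1$. Let

$$\mathcal D_r(\nu')=\sup_{\|g\|_{f,r}\le1}\Big|\int g\,d(\nu'-\nu)\Big|.$$

**Theorem 4.1 (Simultaneous correction of analytic losses).** Let $d=1$. For every input law $\mu$, the measure in Algorithm 1 satisfies

$$\mathbb E\,\mathcal D_r(\hat\nu)^2\le\omega_n\,n^{-\kappa}.$$

The algorithm uses neither $r$ nor $\rho$.

**Theorem 4.2 (Convergence to the clean optimizer).** Let $d=1$, and suppose that $\sum_j\|\partial_{\theta_j}\ell(\theta;\cdot)\|_{f,r}^2\le M^2$ for all $\theta\in\Theta$.

(a) If $F$ is $c_0$-strongly convex on $\Theta$ with minimizer $\theta^*$, and $\eta_t=2/[c_0(t+1)]$, then

$$\mathbb E\|\theta_{T+1}-\theta^*\|^2\le\frac{M^2}{c_0^2}\Big(\frac CT+\omega_nn^{-\kappa}\Big).$$

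(b) If $\Theta=\mathbb R^p$, $F$ is $c_1$-smooth and bounded below by $F_{\inf}$, and $\eta_t=T^{-1/2}$, then

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2(F(\theta_1)-F_{\inf})+Cc_1M^2}{\sqrt T}+M^2\omega_nn^{-\kappa}.$$

**Theorem 4.3 (Unknown response noise).** Let $d=1$ and impose Assumption 3.1 on $U$ only. Suppose that $\xi$ is centered, independent of $(Z,U)$, and has an unknown law with $\mathbb Ee^{c|\xi|}<\infty$ for some $c>0$. There is an estimator $\tilde\nu$ such that $\mathcal D_r(\tilde\nu)^2\le\omega_nn^{-\kappa}$ with probability tending to one, uniformly in $\mu$.

For several inputs we assume more about the input law and much less about the loss. Let $\mathcal D(\nu')$ be the supremum of $|\int g\,d(\nu'-\nu)|$ over measurable functions $g$ that are bounded by $1$ and $1$-Lipschitz in $y$.

**Theorem 4.4 (Several inputs and nonsmooth losses).** Let $d\ge1$. Suppose that $\mu$ has a density $p$ with $p\ge1/B$ and $\|p\|_r\le B$, where $r$ is known. There is an estimator $\check\nu$ such that

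$$\mathbb E\,\mathcal D(\check\nu)\le\omega_n\,n^{-\kappa/(2+2\kappa)}.$$

**Theorem 4.5 (Optimality).** Let $\Xi\sim N(0,\Omega)$ with $\Omega\succ0$. Let $f$ be any element of $\mathcal A_\rho$, and allow the estimator to know it.

(a) For $d=1$ there is $a\in\mathcal A_r$, depending only on $r$, such that the loss $\frac12(\theta-a(z))^2$ satisfies

$$\inf_{\hat\theta}\sup_\mu\mathbb E(\hat\theta-\theta^*)^2\ge c\,n^{-\kappa}(\log n)^{-6}.$$

(b) For any $d$ and $B\ge2^{d+1}$, over the densities of Theorem 4.4,

$$\inf_{\check\nu}\sup_p\mathbb E\,\mathcal D(\check\nu)\ge c\,n^{-\kappa/(2+2\kappa)}(\log n)^{-1}.$$

An entire $f$ belongs to every $\mathcal A_\rho$, so part (a) then rules out all polynomial rates. An exceptional set in Assumption 3.3 is therefore unavoidable. The case $f=0$, with $\xi$ independent of $U$, shows that no method based on $W$ alone attains a polynomial rate for this loss.

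## 5 Explicit corrections

**The mechanism at one scale.** Take $f=T_k$. The products $T_jf^b$ with $0\le j,b<k$ have the distinct degrees $j+bk$. Every polynomial in $z$ of degree below $k^2$ is thus a polynomial of degree below $2k$ in $(z,f(z))$. A typical analytic function provides a saving of this kind at all scales.

**Logistic loss.** The score is $\big((1+e^{-\theta_0-\theta_1z})^{-1}-y\big)(1,z)$. On a compact parameter set with $|\theta_1|\le R$, its poles stay at distance at least $\pi/R$ from the real line. Theorem 4.1 applies whenever $r\le\rho$ and $\log r<\operatorname{arsinh}(\pi/R)$. The rate is polynomial for every $R$, and it is $n^{-1+o(1)}$ when $R<2\pi/(\rho-\rho^{-1})$.

**Neural networks.** Consider squared loss for a scalar-input network of any depth, with weights in a compact set. For tanh or softplus activations, Theorem 4.1 controls the loss and its gradient uniformly over the weights, with some $\kappa>0$. For sine activations $\kappa=1$ at every depth, although two hidden layers can already violate the exponential envelope of [1]. Theorem 4.4 controls the risk of ReLU networks with any number of inputs.

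## 6 Further work

### 6.1 Noise generalization

Assumption 3.1 enters only through the moment bound (A.8). Any other way of estimating the clean moments to that accuracy gives the same theorems. We do not treat an unknown input-noise law, or response noise that depends on $Z$.

### 6.2 Function generalization

We have not proved Theorem 4.1 for $d\ge2$. The missing step is Lemma A.1(b) in several variables. The estimators of Theorems 4.3 and 4.4 involve nonconvex searches. All the guarantees are asymptotic, and the exponent in $\omega_n=n^{o(1)}$ tends to zero slowly.

## A Proofs of the main results

The basis $e_\alpha$ now has parameter $\rho$. For a large integer $L$, put

$$K=L^{1-\iota},\qquad k=\lceil L^{1-\iota/2}\rceil,\qquad N=\lceil4L/\log\rho\rceil,\qquad D=N^d .$$

Then $K\log L=o(k)$, $KL/k\le k$ and $k=o(J)$. On $Q$ we have $|e_\alpha|\le2^d\rho^{-|\alpha|}$. In one variable,

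$$e_ie_j=e_{i+j}+\rho^{-2j}e_{i-j}\quad(i>j\ge1),\qquad e_j^2=e_{2j}+2\rho^{-2j}\quad(j\ge1). \tag{A.1}$$

Hence $\|ab\|_\rho\le3^d\|a\|_\rho\|b\|_\rho$. For a polynomial $P=\sum p_{\alpha,b}e_\alpha(z)y^b$, write $\|P\|=\sum|p_{\alpha,b}|$. A subscript $y$ denotes a partial derivative.

### A.1 Proof of Lemma 3.4

*A formal basis.* Let $M_i$ be the least power of the $i$th prime that is at least $L^\iota$. Put $m=\prod_{i\le d}M_i$, so that $m\asymp L^{d\iota}=o(K)$. In the $D$-dimensional algebra $\mathcal O=\mathbb Q[x]/(x_1^N,\dots,x_d^N)$, set

$$t_i=(1+x_i)^{1/M_i},\qquad \phi=t_1\cdots t_d .$$

The monomials $t^\gamma$ with $0\le\gamma_i<N$ span $\mathcal O$, because $t_i-1=x_i/M_i+O(x_i^2)$. Since the $t_i$ are units, so do those with $m\le\gamma_i<m+N$. For such a $\gamma$, the Chinese remainder theorem gives $b\in[0,m)$ with $b\equiv\gamma_i\pmod{M_i}$ for all $i$. Then

$$t^\gamma=\phi^b\prod_i(1+x_i)^{(\gamma_i-b)/M_i}.$$

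Thus the elements $x^\alpha\phi^b$ with $b<m$ and $\alpha_i\le(m+N)/L^\iota=O(K)$ span $\mathcal O$. Fix a set $\mathcal I_L$ of $D$ pairs $(\alpha,b)$ that gives a basis.

Let $\mathsf T_L(f)$ be the $D\times D$ matrix whose column $(\alpha,b)\in\mathcal I_L$ lists the coefficients of $e_\beta$ in $e_\alpha f^b$, for $\beta\in[0,N)^d$. Define

$$\mathcal S_\rho=\big\{f\in\mathcal A_\rho:\ |\det\mathsf T_L(f)|\ge L^{-(2d+5)Dm}\text{ for all large }L\big\}. \tag{A.2}$$

*A large coefficient.* Replace $\phi$ by $\sum c_\beta x^\beta$, summed over $\beta\in[0,N)^d$. The determinant of the chosen elements of $\mathcal O$ becomes a nonzero polynomial $q(c)$ with integer coefficients. It is homogeneous of degree $s=\sum_{(\alpha,b)\in\mathcal I_L}b\le Dm$.

First take $f=\sum c_\beta e_\beta$ over the same box, and give $c_\beta$ the weight $|\beta|$. By (A.1), every monomial in the entry with row $\beta$ and column $(\alpha,b)$ has weight at least $|\beta|-|\alpha|$. Those of exactly this weight form the corresponding formal entry. The part of lowest weight in $\det\mathsf T_L(f)$ is therefore $q(c)$. In particular, some monomial of the top degree $s$ has a coefficient of modulus at least one. Translating the $c_\beta$, or giving fixed values to the coefficients outside the box, changes only terms of lower degree.

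*Anticoncentration.* Condition on the $\zeta_\alpha$ outside the box. As a polynomial in the remaining ones, the determinant has degree $s$ and a top-degree coefficient of modulus at least $(s_0(1+dN)^{-d-1})^s$. Expansion in products of monic Hermite or Legendre polynomials preserves top-degree coefficients. Each such product of degree $s$ has $L^2$ norm at least $2^{-s}$. Hence $\|\det\mathsf T_L\|_{L^2}\ge L^{-(d+2)s}$ for large $L$.

The Carbery–Wright inequality [5, Theorem 8] states that a nonzero polynomial $q$ of degree at most $s$ satisfies $\mathbb P(|q|\le t^s\|q\|_{L^2})\le Cst$ under any log-concave law, with an absolute constant $C$. Take $t=L^{-d-3}$. Since $s\le L^{d+1}$, the inequality in (A.2) fails with probability $O(L^{-2})$. The Borel–Cantelli lemma completes the proof. $\square$

### A.2 Polynomial representations

Fix $f\in\mathcal S_\rho$. Say that $P$ *represents* $a\in\mathcal A_\rho$ if $P$ has degree $O(K)$, has degree below $m$ in $y$, and satisfies

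$$\|P\|\le e^{CK}\|a\|_\rho,\qquad\sup_Q|P(z,f(z))-a(z)|\le e^{-L}\|a\|_\rho .$$

**Lemma A.1.** For large $L$:

(a) All elements of some subspace $\mathcal R_L\subset\mathcal A_\rho$ of codimension $o(K^d)$ can be represented.

(b) If $d=1$, every element of $\mathcal A_\rho$ can be represented.

*Proof of (a).* Write $\mathsf T=\mathsf T_L(f)$. Its columns have $\ell^1$ norm at most $e^{Cm}$, and $\log D=O(m)$, so $\|\mathsf T\|_{\rm op}\le e^{Cm}$. Let $D'$ be the number of its singular values below $e^{-K}$. By (A.2), $e^{-KD'+CmD}\ge L^{-CDm}$. Thus

$$D'=O\big(L^{d-1+(d+1)\iota}\log L\big)=o(K^d). \tag{A.3}$$

Let $\mathcal R_L$ consist of those $a$ whose coefficient vector on $[0,N)^d$ lies in the span of the other $D-D'$ left singular vectors. Solving the linear system gives a polynomial $P$ with $\|P\|\le\sqrt D\,e^K\|a\|_\rho$. The residual $P(\cdot,f)-a$ has norm at most $e^{CK}\|a\|_\rho$ and no coefficients in the box. On $Q$ it is therefore at most $2^de^{CK-4L}\|a\|_\rho$.

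*Proof of (b).* We show that one missing direction would produce more than $D'$ of them. Choose an integer $K_1=O(K)$ such that $\rho^{-K_1}\le e^{-10K}$ and $\alpha\le K_1$ throughout $\mathcal I_L$. We claim that every finite signed measure $\lambda$ on $Q$ satisfies

$$\sup_j|\lambda(e_j)|\le e^{10K}\max_{\alpha\le4K_1,\ b<m}|\lambda(e_\alpha f^b)|+e^{-2L}\|\lambda\|_{\rm TV}. \tag{A.4}$$

The right side is the support function of a closed convex subset of $C(Q)$. This subset consists of the functions $P(\cdot,f)+w$, where $P$ has the indicated degrees, $\|P\|\le e^{10K}$, and $\|w\|_\infty\le e^{-2L}$. By the Hahn–Banach theorem, (A.4) places the unit ball of $\mathcal A_\rho$ in this subset, which proves (b).

Suppose that (A.4) fails. Put $\lambda_j=\lambda(e_j)$ and normalize so that $\sup_j|\lambda_j|=1$. Then $\|\lambda\|_{\rm TV}\le e^{2L}$, and

$$|\lambda(e_\alpha f^b)|\le e^{-10K}\qquad(\alpha\le4K_1,\ b<m). \tag{A.5}$$

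In particular, $|\lambda_j|\le e^{-10K}$ for $j\le4K_1$, and $|\lambda_j|\le2e^{-2L}$ for $j\ge N$.

Let $j_0$ maximize $|\lambda_j|\exp(Kj^2/4N^2)$ over $0\le j\le2N$. Then $|\lambda_{j_0}|\ge e^{-K}$, so $4K_1<j_0<N$. With $\tau=Kj_0/2N^2$, maximality gives

$$|\lambda_{j_0+u}|\le|\lambda_{j_0}|\exp\big(-\tau u-Ku^2/4N^2\big)\qquad(|u|\le K_1).$$

Set $h=\lceil4N/\sqrt K\rceil$ and $s=D'+1$. Here $\iota=1/8$, so $sh=O(L^{13/16}\log L)\le K_1$. Consider the matrix

$$\mathsf H=(\lambda_{j_0+(i-i')h})_{0\le i,i'<s}.$$

After conjugation by $\operatorname{diag}(e^{\tau hi})$ and division by $\lambda_{j_0}$, it has unit diagonal and off-diagonal entries of modulus at most $e^{-4(i-i')^2}$. It is then within $1/2$ of the identity in operator norm. Since $\tau sh=o(K)$, the least singular value of $\mathsf H$ is at least $e^{-2K}$.

For $x\in\mathbb R^s$, define

$$\lambda^x=\Big(\sum_{i<s}x_ie_{K_1+ih}\Big)\lambda,\qquad w^x=(\lambda^x(e_j))_{j<N}.$$

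Let $\|x\|=1$. At the indices $j=j_0-K_1-i'h$, which lie in $[K_1,N)$, formula (A.1) gives $w^x_j=(\mathsf H^\top x)_{i'}+O(\sqrt s\,\rho^{-2K_1})$. Hence $\|w^x\|\ge e^{-3K}$, and the vectors $w^x$ form an $s$-dimensional space.

Each entry of $\mathsf T^\top w^x$ is obtained by applying $\lambda^x$ to the truncation of some $e_\alpha f^b$ below degree $N$. By (A.1) and (A.5), the untruncated value is at most $3\sqrt s\,e^{-10K}$. The tail contributes at most $4\sqrt s\,e^{2L}e^{Cm-4L}$. Therefore $\|\mathsf T^\top w^x\|\le e^{-6K}\|w^x\|$. This gives $s>D'$ singular values below $e^{-K}$, a contradiction. $\square$

*Proof of Lemma 3.5.* Let $P$ represent $a$. Assumption 3.1 and the binomial formula give $\mathbb EP(x+\Xi+iV)=P(x)$. The monomial coefficients of $P$ have absolute sum at most $e^{CK}\|a\|_\rho$. Moreover, $\mathbb E\|x+\Xi+iV\|^{2j}\le(Cj)^{2j}$ for $x\in\mathcal X$ and $j\ge1$. Both bounds follow. $\square$

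### A.3 An approximate equation for the graph

We first divide by $e_k$. For $j>k$, formula (A.1) gives $e_j=e_ke_{j-k}-c\,e_{|j-2k|}$, where $0<c\le1$ if $j<2k$ and $0<c\le1/2$ otherwise. By induction, the quotient and remainder of every $e_j$ have norm at most $2$. Dividing in each variable in turn, we obtain linear maps $a\mapsto a_i$ such that

$$a=a_0+\sum_{i=1}^de_k(z_i)a_i,\qquad\|a_i\|_\rho\le C\|a\|_\rho, \tag{A.6}$$

where $a_0$ has degree below $k$ in each variable.

**Lemma A.2.** There are a polynomial $v(z)$ of degree $O(K)$ with $\sup_Q|v|=1$, and a polynomial $G(z,y)$ of degree $O(k)$, with the following properties. The degree of $G$ in $y$ is at most $m$, $\|G\|\le e^{CK}$, and

$$\sup_Q|G(z,f(z))|\le e^{-L},\qquad\sup_{\mathcal X}|G_y-v|\le\rho^{-k/2}. \tag{A.7}$$

For $d=1$ one may take $v=1$.

*Proof.* Apply (A.6) to $a=vf$, where $v$ has degree at most $K$ in each variable. The requirements $a_1,\dots,a_d\in\mathcal R_L$ impose $o(K^d)$ linear conditions on $v$. Choose a solution with $\sup_Q|v|=1$, so that $\|v\|_\rho\le e^{CK}$. For $d=1$, take $v=1$ and use Lemma A.1(b) instead. Let $P_i$ represent $a_i$, and put

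$$G=vy-a_0-\sum_ie_k(z_i)P_i .$$

Then $G(\cdot,f)=\sum_ie_k(z_i)(a_i-P_i(\cdot,f))$ and $G_y-v=-\sum_ie_k(z_i)\partial_yP_i$. The bounds follow from $|e_k|\le2\rho^{-k}$ and $K=o(k)$. $\square$

### A.4 Simultaneous correction

*Proof of Theorem 4.1.* Let $\Delta=\max_{|\gamma|\le J}|\int x^\gamma d(\hat\nu-\nu)|$. Each $\hat m_\gamma$ is unbiased and has variance at most $(CJ)^{2J}/n$. Rounding $\nu$ to the grid changes these moments by at most $C^J/n$. The minimality of $\hat\nu$ therefore gives

$$\mathbb E\Delta^2\le\omega_n/n . \tag{A.8}$$

Write $\varepsilon$ for any quantity of the form $e^{Ck}(\Delta+e^{-L})$, so that $\mathbb E\varepsilon^2\le\omega_n/n$. Every polynomial $H$ of degree $O(k)$ and norm $e^{O(k)}$ satisfies

$$\Big|\int H\,d(\hat\nu-\nu)\Big|\le\varepsilon . \tag{A.9}$$

*Concentration near the graph.* By (A.7), $|G(z,y)|\ge\frac12|y-f(z)|-e^{-L}$ on $\mathcal X$. Applying (A.9) to $G^2$ gives

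$$\int(y-f(z))^2\,d\hat\nu\le\varepsilon . \tag{A.10}$$

*Matching a value and a derivative.* Let $\|a\|_\rho,\|b\|_\rho\le1$, and let $P$ represent $a$. The function $w=1-G_y(\cdot,f)$ satisfies $\|w\|_\rho\le e^{CK}$ and $|w|\le\rho^{-k/2}$ on $Q$. Put

$$S=\Big\lceil\frac{2L}{k\log\rho}\Big\rceil,\qquad \tilde b=\big(b-P_y(\cdot,f)\big)\sum_{j<S}w^j .$$

Then $\|\tilde b\|_\rho\le e^{CKS}\le e^{Ck}$ and $|w|^S\le e^{-L}$. Let $R$ represent $\tilde b$, and set $H=P+GR$. On the graph, up to errors $O(e^{Ck-L})$,

$$H=a,\qquad H_y=P_y+(1-w)\tilde b=b .$$

Since $|H_{yy}|\le e^{Ck}$ on $\mathcal X$, Taylor's formula gives

$$|H(z,y)-a(z)-b(z)(y-f(z))|\le e^{Ck}\big(e^{-L}+(y-f(z))^2\big).$$

Together with (A.9) and (A.10), this yields

$$\Big|\int\big[a+b\,(y-f)\big]\,d(\hat\nu-\nu)\Big|\le\varepsilon . \tag{A.11}$$

*Interpolation.* Let $\Phi(a)$ denote either $\int a\,d(\hat\nu-\nu)$ or $\int a\,(y-f)\,d(\hat\nu-\nu)$. We have $|T_j|\le1$ on $Q$ and $\|T_j\|_\rho\le\rho^j$. Hence (A.11) gives

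$$|\Phi(T_j)|\le C\min(1,\varepsilon\rho^j)\le C\varepsilon^\kappa r^j ,$$

so $|\Phi(a)|\le C\varepsilon^\kappa\|a\|_r$. Now expand $g$ to first order in $y$ about $f(z)$. By (A.10), the remainder contributes at most $C\min(1,\varepsilon)\|g\|_{f,r}$. Thus $\mathcal D_r(\hat\nu)\le C\varepsilon^\kappa$, and Jensen's inequality finishes the proof. $\square$

### A.5 Convergence of SGD

*Proof of Theorem 4.2.* Condition on $\hat\nu$. The stochastic gradients have norm at most $CM$. Their bias is at most $b=M\mathcal D_r(\hat\nu)$, uniformly in $\theta$.

For (a), let $u_t$ be the conditional mean of $\|\theta_t-\theta^*\|^2$. We have $\langle\nabla F(\theta),\theta-\theta^*\rangle\ge c_0\|\theta-\theta^*\|^2$ on $\Theta$. Nonexpansiveness of the projection and Young's inequality give

$$u_{t+1}\le(1-c_0\eta_t)u_t+\eta_tb^2/c_0+CM^2\eta_t^2 .$$

Multiplying by $t(t+1)$ and summing gives $u_{T+1}\le(b^2+CM^2/T)/c_0^2$.

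For (b), smoothness and Young's inequality give

$$\mathbb E_tF(\theta_{t+1})\le F(\theta_t)-\tfrac12\eta_t\|\nabla F(\theta_t)\|^2+\tfrac12\eta_tb^2+Cc_1M^2\eta_t^2 .$$

Sum over $t$. In both cases, take expectations and apply Theorem 4.1. $\square$

### A.6 Unknown response noise

*Proof of Theorem 4.3.* Correct only the input: for $a+b\le J$, put $\hat m_{a,b}=n^{-1}\sum_j\operatorname{Re}(W_j+iV_j)^aY_j^b$. Consider measures $\nu'\in\mathcal M_n$ and polynomials $\Psi(t)=\sum_{j\le J}\beta_jt^j/j!$ with $\beta_0=1$, $\beta_1=0$ and $|\beta_j|\le J^{2j}$. Call the pair feasible if

$$\max_{a+b\le J}\Big|\int\Psi(\partial_y)(z^ay^b)\,d\nu'-\hat m_{a,b}\Big|\le J^{2J}/\sqrt n .$$

Choose a feasible pair $(\tilde\nu,\Psi)$ with the largest $\beta_2$. If there is none, choose $\tilde\nu$ arbitrarily.

Let $\Psi_*$ have coefficients $\beta_j^*=\mathbb E\xi^j$. The variances of the $\hat m_{a,b}$ are at most $(CJ)^{2J}/n$. By Chebyshev's inequality, the rounding of $\nu$ and $\Psi_*$ form a feasible pair with probability tending to one. Work on this event, and let $\varepsilon$ now denote any quantity $\omega_n/\sqrt n$.

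On $|t|\le1/(4J^2)$, both $\Psi$ and $\Psi_*$ are within $1/2$ of $1$. By Cauchy's estimates, $\Psi(\partial_y)^{-1}$ has norm at most $J^{CJ}$ on the monomial coefficients of polynomials of degree at most $J$. Apply the two feasibility bounds to $\Psi(\partial_y)^{-1}H$. For $H$ of degree $O(k)$ and norm $e^{O(k)}$, this gives

$$\Big|\int H\,d\tilde\nu-\sum_i\frac{\alpha_i}{i!}\int\partial_y^iH\,d\nu\Big|\le\varepsilon,\qquad\alpha_i=(\Psi_*/\Psi)^{(i)}(0). \tag{A.12}$$

Here $\alpha_0=1$, $\alpha_1=0$, and $\alpha_2=\beta_2^*-\beta_2\le0$.

Write $u=y-f(z)$. For $1\le j\le m$, use (A.6) to expand $u^j=\sum_b(r_b+e_kq_b)y^b$, with remainders $r_b$ and quotients $q_b$. Let $P$ represent $\sum_bq_bf^b$, and put $G_j=\sum_br_by^b+e_kP$. Then

$$G_j-u^j=e_k\Big(P-\sum_bq_by^b\Big).$$

As a polynomial in $u$, this difference has degree at most $m$. Its constant term is at most $e^{-L}$ on $Q$, and all its coefficients are at most $\rho^{-k/2}$ there.

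For $2\le j\le2m$, write $j=j_1+j_2$ with $1\le j_1,j_2\le m$. Then

$$G_{j_1}G_{j_2}=u^j+\sum_{i\le2m}b_i(z)u^i,\qquad b_0,b_1=O(e^{-L}),\qquad b_i=O(m\rho^{-k/2}).$$

Put $s=\int u^2d\tilde\nu$ and $\bar\alpha=\max_{2\le i\le2m}|\alpha_i|$. Since $|u|\le3B$ and $m=o(k)$, inequality (A.12) gives

$$\Big|\int u^jd\tilde\nu-\alpha_j\Big|\le\varepsilon+\rho^{-k/3}(s+\bar\alpha).$$

Maximizing over $j$ gives $\bar\alpha\le C^m(s+\varepsilon)$. Taking $j=2$ and using $\alpha_2\le0$ then gives $s\le\varepsilon$, and hence $\bar\alpha\le\varepsilon$. Thus (A.10) holds for $\tilde\nu$. By (A.12), so does (A.9) whenever the degree in $y$ is at most $2m$. The polynomial $P+GR$ of Appendix A.4 satisfies this restriction, so the rest of that proof applies. $\square$

### A.7 Several inputs

*Proof of Theorem 4.4.* Minimize the criterion in step 3 of Algorithm 1 over the laws of $(Z',\hat f(Z'))$ of the following form. The function $\hat f$ is a polynomial of degree at most $L^2$ in each variable, with $|\hat f|\le2B$ on $Q$. The variable $Z'$ has a density $\hat p$ on $Q$ with $\hat p\ge1/B$ and $\|\hat p\|_r\le B$. Both classes are compact in $C(Q)$. Call the resulting law $\check\nu$.

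The true density and the Chebyshev truncation of $f$ form a candidate. Hence (A.8) and (A.9) hold for $\check\nu$, with $\varepsilon$ as in Appendix A.4.

We use two polynomial inequalities. By Markov's inequality, a polynomial of degree $O(L^2)$ has modulus at least half its supremum on a subset of $Q$ of measure at least $L^{-C}$. The Remez inequality of Brudnyi and Ganzburg [3] states that

$$\sup_Q|v|\le(4d|Q|/|E|)^{\deg v}\sup_E|v|$$

for measurable $E\subset Q$ of positive measure. Consequently, any two polynomials of degree $O(K)$ and supremum one both have modulus at least $L^{-C'K}$ on half of that subset.

*The regression function.* Let $\delta=\|\hat f-f\|_\infty$, and suppose that $\delta\ge e^{-L}$. Then $\hat f-f$ is within $\delta/8$ of a polynomial of degree $O(L^2)$. On a set of measure at least $L^{-C}$, we therefore have $|\hat f-f|\ge\delta/4$ and $|v|\ge L^{-CK}$. There, (A.7) gives $|G(z,\hat f)|\ge L^{-CK}\delta-e^{-L}$. Applying (A.9) to $G^2$ and using $\hat p\ge1/B$, we obtain

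$$\delta^2\le\varepsilon . \tag{A.13}$$

This is trivial when $\delta<e^{-L}$.

*Removing its first-order effect.* Let $P$ have degree $O(k)$ and norm $e^{O(k)}$. Put $\tilde P=P_yG_y+2PG_{yy}$ and $H=PG_y^2-G\tilde P$. Then $H_y=-G\tilde P_y$, which is $O(e^{Ck-L})$ on the graph. By Taylor's formula and (A.13), both $H(z,f)$ and $H(z,\hat f)$ are within $\varepsilon$ of $(PG_y^2)(z,f)$. With $\sigma=\hat p-p$, inequality (A.9) becomes

$$\Big|\int_Q(PG_y^2)(z,f(z))\,\sigma(z)\,dz\Big|\le\varepsilon . \tag{A.14}$$

*The density.* Let $\delta'=\|\sigma\|_\infty$, and suppose that $\delta'\ge e^{-L}$. Let $N_0=O(L)$ be the least integer with $r^{-N_0}\le\delta'e^{-k}$. Let $\sigma_0$ be the part of $\sigma$ of total degree at most $N_0$. Since $\|\sigma\|_r\le2B$,

$$\|\sigma-\sigma_0\|_\infty\le C\delta'e^{-k},\qquad\|\sigma_0\|_\rho\le2B(\rho/r)^{N_0}\le e^{Ck}(\delta')^{1-1/\kappa}.$$

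By Lemma A.1(a), there is a polynomial $\tilde v$ of degree $O(K)$ and supremum one such that $\tilde v\sigma_0\in\mathcal R_L$. Let $P_0$ represent $\tilde v\sigma_0$. Taking $P=\tilde vP_0/\|\sigma_0\|_\rho$ in (A.14) gives

$$\Big|\int_Q\tilde v^2\,G_y(z,f)^2\,\sigma_0\,\sigma\,dz\Big|\le\varepsilon\|\sigma_0\|_\rho .$$

Replacing $\sigma$ by $\sigma_0$ changes the integral by $O(e^{-k}\delta'^2)$. The new integrand is nonnegative. By the two polynomial inequalities and (A.7), its integral is at least $L^{-CK}\delta'^2$. Since $K\log L=o(k)$, we obtain $\delta'^2\le\varepsilon(\delta')^{1-1/\kappa}$, that is,

$$\delta'\le\varepsilon^{\kappa/(1+\kappa)}.$$

This also holds when $\delta'<e^{-L}$. Finally, $\delta$ is bounded and $\kappa/(1+\kappa)\le1/2$, so

$$\mathcal D(\check\nu)\le\delta+2^d\delta'\le C\varepsilon^{\kappa/(1+\kappa)}.$$

Jensen's inequality completes the proof. $\square$

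### A.8 Lower bounds

*Proof of Theorem 4.5.* Let $\mu_0$ be uniform on $Q$, and let $\Lambda_j$ be the Legendre polynomial with $\Lambda_j(1)=1$. Its Chebyshev coefficients are nonnegative and sum to one. Hence $|\Lambda_j|\le1$ and $\|\Lambda_j\|_r\le r^j$. Also, $\int\Lambda_j(z_1)^2d\mu_0=1/(2j+1)$. For $j\ge1$ and $0<t\le1/2$, put $\mu_1=(1+t\Lambda_j(z_1))\mu_0$.

Write $X(z)=(z,f(z))$. Under an input law $\mu$, one observation has density $\varphi_\Omega(x)\int\psi_x\,d\mu$, where $\varphi_\Omega$ is the noise density and

$$\psi_x=\exp\big(x^\top\Omega^{-1}X-\tfrac12X^\top\Omega^{-1}X\big).$$

The algebra property of $\mathcal A_\rho$ gives $\|\psi_x\|_\rho\le e^{C(1+\|x\|)}$. On $Q$ we also have $\psi_x\ge e^{-C(1+\|x\|)}$. Since $\Lambda_j(z_1)$ is orthogonal to every $e_\alpha$ with $\alpha_1<j$,

$$\Big|\int\psi_x\,d(\mu_1-\mu_0)\Big|\le2^dt\rho^{-j}e^{C(1+\|x\|)}.$$

The $\chi^2$ divergence between the two observation laws is therefore at most $Ct^2\rho^{-2j}$. If $t\rho^{-j}\le c/\sqrt n$ for a small constant $c$, the laws of the two samples are within $1/2$ in total variation. Le Cam's two-point bound then applies.

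For (a), take $a=\sum_{i\ge1}i^{-2}r^{-i}\Lambda_i\in\mathcal A_r$, $t=c$, and $j=\lceil\log n/(2\log\rho)\rceil$. The two minimizers $\theta^*=\int a\,d\mu$ differ by

$$\frac{c\,r^{-j}}{j^2(2j+1)}\ge c'n^{-\kappa/2}(\log n)^{-3}.$$

For (b), take $t=c\,r^{-j}$ and $j=\lceil\log n/(2\log(r\rho))\rceil$. Both densities satisfy the conditions of Theorem 4.4. The integrals of $g=\Lambda_j(z_1)$ differ by

$$\frac{c\,r^{-j}}{2j+1}\ge c'n^{-\kappa/(2+2\kappa)}(\log n)^{-1}.\qquad\square$$

## References

[1] Complex-Corrected Stochastic Gradient Descent for Noisy Observations. Manuscript, 2026.

[2] E. Bombieri and J. Pila. The number of integral points on arcs and ovals. *Duke Mathematical Journal*, 59:337–357, 1989.

[3] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

[4] C. Butucea and M.-L. Taupin. New M-estimators in semi-parametric regression with errors in variables. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44:393–421, 2008.

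[5] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

[6] F. Comte and M.-L. Taupin. Nonparametric estimation of the regression function in an errors-in-variables model. arXiv:math/0511111, 2005.

[7] J. Dufraiche, P. Mangold, M. Perrot, and M. Tommasi. Learning with locally private examples by inverse Weierstrass private stochastic gradient descent. arXiv:2602.16436, 2026.

[8] J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. *The Annals of Statistics*, 21:1900–1925, 1993.

[9] É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *The Annals of Statistics*, 50:303–323, 2022.

[10] A. González-Sanz, G. Mordant, Á. Samperio, and B. Sen. Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976, 2025.

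[11] D. Henrion and J. B. Lasserre. Graph recovery from incomplete moment information. *Constructive Approximation*, 56:165–187, 2022.

[12] B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, 27:217–238, 1992.

[13] A. Ito. Seshadri constants via toric degenerations. arXiv:1202.6664, 2012.

[14] S. J. Novick and L. A. Stefanski. Corrected score estimation via complex variable simulation extrapolation. *Journal of the American Statistical Association*, 97:472–481, 2002.

[15] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement-error models. *Communications in Statistics—Theory and Methods*, 18:4335–4358, 1989.

[16] K. Usevich and I. Markovsky. Adjusted least squares fitting of algebraic hypersurfaces. arXiv:1412.2291, 2014.

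[17] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48:1981–2007, 2020.
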